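# Learning Deterministically Recognizable Tree Series in Polynomial Time without Commutativity or Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drewes and Vogler showed that deterministic all-accepting weighted tree automata over a commutative group can be learned in polynomial time from a minimally adequate teacher, and Maletti admitted non-final states. We give a polynomial-time learner for weights that need neither commute nor have inverses. It covers finite-dimensional algebras, such as matrix rings, and groups of finite centralizer dimension with efficiently solvable conjugacy and centralizer problems, such as torsion-free hyperbolic groups. Targets and hypotheses are deterministic tree automata whose transitions carry operations on the weights. For a total target with $n$ states the result has at most $n(n+2)^h$ states, where $h$ depends only on the weights. For commutative groups the minimal automaton is obtained. Unless P = NP, one cannot in general insist on ordinary transition weights, on minimality, or on a running time polynomial in $h$.

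## 1 Introduction

This paper is about learning deterministically recognizable tree series whose coefficients do not come from a commutative group. We use Angluin's model of a minimally adequate teacher [Ang87]. The learner may ask for the coefficient of a tree, and it may propose an automaton, which the teacher either approves or refutes by a counterexample.

Angluin's algorithm was carried over to tree languages in [Sak90, DH07]. Drewes and Vogler [DV07] proved that the minimal deterministic all-accepting weighted tree automaton (wta) over a commutative group with zero can be learned in polynomial time. Maletti [Mal07] removed the restriction to all-accepting automata, and [DHM11] gave an abstract formulation and a realization by observation trees. These learners rest on a Myhill-Nerode theorem that uses both commutativity and inverses.

For strings, Aristote [Ari24] learns deterministic transducers over many noncommutative monoids. Top-down sequential tree-to-word transducers are learned from examples in [LLN+14]. Nondeterministic wta over a field are learnable as well [HO06, MW15]. The latter learners can identify series with matrix coefficients, but their hypotheses and results are nondeterministic. We know of no published polynomial-time learner with deterministic bottom-up hypotheses for the weights considered here.

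We let every transition carry an operation on the weights, as in wta over multioperator monoids [FMV09] and cost register automata [ADD+13]. Three axioms on these operations define a *weight system*, and a chain condition defines its dimension $h$. Our main result, Theorem 5.4, is a learner that runs in polynomial time for every effective weight system of finite dimension and every fixed bound on the ranks. It has two principal instances.

- The weights are vectors of a fixed dimension and the operations are arbitrary multilinear mappings. This includes the deterministic wta over every finite-dimensional algebra.
- The weights come from a group of finite centralizer dimension and the operations have the form $g_0x_1g_1\cdots x_jg_j$. This includes the deterministic wta over that group.

For ordinary wta, a binary encoding removes the bound on the ranks. For commutative groups we recover the minimal automata of [DV07, Mal07], although with a worse running time. In general the result is not minimal, it uses operations even if the target is an ordinary wta, and the degree of the polynomial depends on $h$. We prove a hardness result for each of these three points.

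The main difficulty is that being able to share a state is no longer an equivalence relation on trees. We therefore take as states certain closed sets of observation vectors, called flats. The learner adopts a flat only when a counting argument proves that a single state of the target accounts for all of it. The view of states as components of an invariant union of subspaces is due, for string automata over fields, to Bell and Smertnig [BS21] and to Benalioua, Lhote, and Reynier [BLR24]. The rule that many small subspaces force a larger one is known from geometric covering problems [LM05], and a related merging of subspaces occurs in [BLR24]. In those works the automaton or the point set is given. Here the flats must be found by queries, and they must be compatible with transitions that have several arguments.

Section 2 introduces weight systems, and Section 3 defines the automata and treats the two instances. Section 4 describes the learner. Section 5 proves it correct and bounds its running time. Section 6 contains the hardness results.

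## 2 Preliminaries

### 2.1 Trees

Throughout, $\Sigma$ is a ranked alphabet, $\Sigma^{(j)}$ is its set of symbols of rank $j$, and $r\ge1$ bounds the ranks. The set of trees over $\Sigma$ is $T_\Sigma$, and $|t|$ is the number of nodes of $t$. For sets $B_1,\dots,B_j$ of trees, let $f[B_1,\dots,B_j]=\{f[b_1,\dots,b_j]\mid b_i\in B_i\}$. A *context* is a tree with exactly one occurrence of an additional leaf $\Box$. Substituting $s$ for this leaf in $c$ gives $c[\![s]\!]$.

### 2.2 Weight systems

Let $X$ be a set with at least two elements, one of which is called $0$. For each $j\ge0$, let $\Omega_j$ be a nonempty set of mappings $X^j\to X$, called *operations*, with $\Omega_0=X$. Put $\Gamma=\Omega_1$. Composition is written by juxtaposition.

For a finite nonempty set $I$, we regard $\psi=(\psi_i)_{i\in I}\in\Gamma^I$ as a mapping $X\to X^I$. A mapping $\rho\colon X^I\to X$ is *admissible* if $\rho\psi\in\Gamma$ for every $\psi\in\Gamma^I$. A subset of $X^I$ is *closed* if it is an intersection of sets $\{y\mid\rho(y)=\rho'(y)\}$ with $\rho,\rho'$ admissible. The *span* $\langle Y\rangle$ of $Y\subseteq X^I$ is its least closed superset.

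**Definition 2.1** The pair $(X,\Omega)$ is a *weight system* if the following hold.

- **(W1)** $\Gamma$ contains the identity and the constant mapping $0$. If $\omega\in\Omega_j$ and $\gamma,\gamma_1,\dots,\gamma_j\in\Gamma$, then $(x_1,\dots,x_j)\mapsto\gamma\omega(\gamma_1x_1,\dots,\gamma_jx_j)$ is in $\Omega_j$.
- **(W2)** Fixing all arguments of an operation except one yields an element of $\Gamma$.
- **(W3)** For every $\psi\in\Gamma^I$ and every nonempty closed $Z\subseteq X$, there is an admissible $\rho$ such that $\rho\psi(z)\in Z$ and $\psi\rho\psi(z)=\psi(z)$ for all $z\in Z$. We call $\rho$ a *section of $\psi$ over $Z$*.

The *dimension* of the system is the supremum of the lengths $e$ of chains $Z_0\subsetneq\dots\subsetneq Z_e$ of nonempty closed subsets of $X$.

Axiom (W3) replaces the existence of inverses. The following facts are immediate from the definitions.

- The admissible mappings $X\to X$ are the elements of $\Gamma$.
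- Coordinate projections are admissible, and so is $\gamma\rho$ for $\gamma\in\Gamma$ and admissible $\rho$.
- Preimages of closed sets under elements of $\Gamma^I$, under admissible mappings, and under projections $X^{I'}\to X^I$ are closed.

### 2.3 Flats

Consider a weight system of finite dimension $h$. A *sheet* is a set $\psi(X)$ with $\psi\in\Gamma^I$. A *flat* is a nonempty closed set contained in a sheet. The *height* of a flat $F$ is the greatest length of a chain of flats ending in $F$.

**Lemma 2.2** Let $\psi\in\Gamma^I$, and let $\rho$ be a section of $\psi$ over $X$.

1. The sheet $\psi(X)$ is a flat of height at most $h$.
2. If $Y\subseteq\psi(X)$, then $\langle Y\rangle=\{y\mid\psi\rho(y)=y\text{ and }\rho(y)\in\langle\rho(Y)\rangle\}$.

*Proof.* We have $\psi(X)=\{y\mid\psi_i\rho(y)=y_i\text{ for all }i\}$, which is closed. Taking preimages under $\psi$ turns a strict chain of flats in $\psi(X)$ into a strict chain of nonempty closed subsets of $X$. This proves (1).

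The right-hand side in (2) is closed and contains $Y$. Conversely, $\psi^{-1}(\langle Y\rangle)$ is closed and contains $\rho(Y)$. Hence every $y$ in the right-hand side satisfies $y=\psi\rho(y)\in\langle Y\rangle$. □

**Definition 2.3** A weight system is *effective* if elements can be compared in polynomial time, the following tasks can be solved in polynomial time, and the mappings they return can be evaluated in polynomial time.

- **(E1)** Given a finite nonempty $Y\subseteq X^I$, find $\psi\in\Gamma^I$ with $Y\subseteq\psi(X)$ and a section of $\psi$ over $X$, or report that there is no such $\psi$.
- **(E2)** Given $x\in X$ and a finite nonempty $Z\subseteq X$, decide whether $x\in\langle Z\rangle$.
- **(E3)** For fixed $j$, given the table of a mapping $Z_1\times\dots\times Z_j\to X$ with finite nonempty $Z_i\subseteq X$, find an operation extending it, or report that there is none.

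Time may be measured in bit operations or, as in [DV07], with unit cost for arithmetic on weights. We represent flats by finite spanning sets. By Lemma 2.2(2), inclusion between flats can then be tested in polynomial time.

## 3 Tree series and weighted tree automata

### 3.1 Automata over a weight system

A *tree series* is a mapping $U\colon T_\Sigma\to X$. A (deterministic) *$\Omega$-wta* is a tuple $A=(Q,\delta,\lambda,\nu)$ consisting of

- a finite set $Q$ of states,
- a partial mapping $\delta$ from tuples $(f,q_1,\dots,q_j)\in\Sigma^{(j)}\times Q^j$ to $Q$,
- an operation $\lambda(f,q_1,\dots,q_j)\in\Omega_j$ for each tuple on which $\delta$ is defined, and
- an output mapping $\nu_q\in\Gamma$ for each $q\in Q$.

For $t=f[t_1,\dots,t_j]$, define recursively

$$\delta(t)=\delta(f,\delta(t_1),\dots,\delta(t_j)),\qquad \lambda(t)=\omega(\lambda(t_1),\dots,\lambda(t_j)),$$

where $\omega=\lambda(f,\delta(t_1),\dots,\delta(t_j))$. The series *recognized* by $A$ is given by $\underline A(t)=\nu_{\delta(t)}(\lambda(t))$ if $\delta(t)$ is defined, and by $\underline A(t)=0$ otherwise. The automaton is *total* if $\delta$ is total. Adding a sink state with output mapping $0$ makes any automaton total.

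Suppose that $X$ is a monoid with absorbing element $0$. An *ordinary wta* uses only operations $gx_1\cdots x_j$ with $g\in X$, and its output mappings are the identity (at final states) or $0$. Over commutative groups with zero, these are the automata of [DV07], once transitions of weight $0$ are omitted.

**Lemma 3.1** Let $A$ be a total $\Omega$-wta. For every context $c$ and state $q$, there is $\varphi_{c,q}\in\Gamma$ such that $\underline A(c[\![t]\!])=\varphi_{c,q}(\lambda(t))$ whenever $\delta(t)=q$.

*Proof.* The context and $q$ determine all transitions on the path from $\Box$ to the root, as well as the values of the subtrees beside that path. By (W2), each step on the path applies an element of $\Gamma$. Compose these elements and the output mapping, using (W1). □

### 3.2 Vector spaces and algebras

For a field $K$ and $d\ge1$, the *multilinear system* has $X=K^d$ and all multilinear mappings as operations. Every ordinary wta over an associative $K$-algebra of dimension $d$ is an automaton over this system. In particular, the weights may be arbitrary square matrices of a fixed order.

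**Lemma 3.2** The multilinear system is a weight system of dimension $d$. It is effective if field operations have unit cost. For $\mathbb Q$ and for finite fields it is effective in terms of bit operations.

*Proof.* Axioms (W1) and (W2) are clear. The closed subsets of $X$ are its subspaces, and all linear mappings $X^I\to X$ are admissible. For (W3), choose a linear right inverse of $\psi\colon Z\to\psi(Z)$ and extend it linearly to $X^I$.

A set lies in a sheet if and only if its linear span has dimension at most $d$. Hence (E1) and (E2) are solved by Gaussian elimination. Task (E3) is a linear system in $d^{j+1}$ unknowns. □

**Example 3.3** Let $X=\mathbb Q^2$. Take distinct points $(x_i,y_i)$ of the plane, and put $v_i=(x_i,y_i,1)$. Use one leaf $a_i$ per point and unary symbols $f_1,f_2,f_3$. Let $U(f_l[a_i])=(v_{i,l},0)$, and let all other coefficients be $0$. A set of leaves can share a state in an automaton for $U$ exactly if their vectors span a space of dimension at most two, that is, if their points are collinear. Thus any two leaves can share a state, but three in general cannot.

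### 3.3 Groups

For a group $G$, the *two-sided system* has $X=G\cup\{0\}$ with $0$ absorbing. Its operations are

$$(x_1,\dots,x_j)\mapsto g_0x_1g_1\cdots x_jg_j\qquad(g_0,\dots,g_j\in X).$$

Its automata, the *two-sided wta*, include the ordinary ones. Over a free group they also include the deterministic bottom-up tree-to-word transducers that concatenate the outputs of all subtrees in order, inserting words before, between, and after them.

Let $\mathrm{Cen}(Y)$ be the centralizer of $Y\subseteq G$. The *centralizer dimension* of $G$ is the supremum of the numbers of strict inclusions in chains of centralizers (cf. [MS04]). We need two algorithmic problems.

- **(G1)** Given $x_1,\dots,x_l,y_1,\dots,y_l\in G$, find $a$ with $ax_ia^{-1}=y_i$ for all $i$, or report that there is none.
- **(G2)** Given $y\in G$ and a finite $Y\subseteq G$, decide whether $\mathrm{Cen}(Y)\subseteq\mathrm{Cen}(y)$.

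**Lemma 3.4** The two-sided system is a weight system, and its dimension is one more than the centralizer dimension of $G$. It is effective if products, inverses, equality, (G1), and (G2) are computable in polynomial time.

*Proof.* Axioms (W1) and (W2) are clear. Every nonzero element of $\Gamma$ has an inverse in $\Gamma$, and every closed subset of $X$ contains $0$. For (W3), take $\rho(y)=\psi_i^{-1}(y_i)$ if some $\psi_i$ is nonzero, and $\rho=0$ otherwise.

Let $a,b,g\in G$ with $agb=g$. Then the solutions of $axb=x$ in $G$ form the coset $\mathrm{Cen}(a)g$. Hence the closed subsets of $X$ are $\{0\}$ and the sets $\{0\}\cup\mathrm{Cen}(Y)g$, which gives the dimension. Moreover, if $0\ne g\in Z$ and $Y=(Z\setminus\{0\})g^{-1}$, then $\langle Z\rangle=\{0\}\cup\mathrm{Cen}(\mathrm{Cen}(Y))g$. Thus (E2) reduces to (G2).

For (E3), let $F$ be the given mapping. If $F$ vanishes, return the zero operation. Otherwise choose $z=(z_1,\dots,z_j)$ with $v=F(z)\ne0$, and write $z[i/x]$ for $z$ with its $i$th entry replaced by $x$. Suppose that some operation $g_0x_1g_1\cdots x_jg_j$ extends $F$, and put $u_i=g_0z_1g_1\cdots z_{i-1}g_{i-1}$. Then

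$$F(z[i/x])\,v^{-1}=u_i\,xz_i^{-1}\,u_i^{-1}=u_i\,xg_i\,u_{i+1}^{-1}\qquad(x\in Z_i).$$

By the first equality, (G1) finds $a_i$ with $F(z[i/x])v^{-1}=a_ixz_i^{-1}a_i^{-1}$ for all $x\in Z_i$. By the second, together with $u_1=g_0$ and $u_{j+1}=v$, the operation

$$(a_1x_1z_1^{-1}a_1^{-1})\cdots(a_jx_jz_j^{-1}a_j^{-1})\,v$$

extends $F$. So it suffices to attempt this construction and check the result against the table.

For (E1), return $\psi=0$ and $\rho=0$ if $Y$ contains only the zero vector. Otherwise, let $i$ be the first coordinate at which an element of $Y$ is nonzero. Any solution $\psi$ has $\psi_i$ invertible, so we may require $\psi_i$ to be the identity. The other components are found by (E3), and $\rho$ is the projection to $i$. □

Commutative groups have centralizer dimension $0$, and (G1) and (G2) are trivial for them. In a torsion-free hyperbolic group, such as a free group of finite rank, nontrivial elements have cyclic centralizers, so the centralizer dimension is at most $2$. For every fixed hyperbolic group, Buckley and Holt [BH13, Theorems 1 and 2] solve (G1) and compute generators of $\mathrm{Cen}(Y)$ in time $O(l\mu)$, where the input lists have $l$ words of length at most $\mu$. Hence the two-sided system of a torsion-free hyperbolic group is effective in terms of bit operations and has dimension at most $3$.

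## 4 Learning

### 4.1 The learning model

In Sections 4 and 5 we fix an effective weight system of finite dimension $h$. The series $U$ to be learned is recognized by a total $\Omega$-wta $A=(Q,\delta,\lambda,\nu)$ with $n$ states. The learner knows $\Sigma$ and the weight system, but neither $A$ nor $n$. It may ask two kinds of queries.

- A **coefficient query** for a tree $t$ returns $U(t)$.
- An **equivalence query** for an $\Omega$-wta $H$ returns $\bot$ if $\underline H=U$, and otherwise some tree $t$ with $\underline H(t)\ne U(t)$.

Time bounds have to hold at every moment of a run, with $m\ge1$ bounding the sizes of the counterexamples received up to that moment.

### 4.2 Observations

The learner keeps a finite list $C$ of contexts, beginning with $\Box$. The *row* of a tree $t$ is

$$\mathrm{row}(t)=(U(c[\![t]\!]))_{c\in C}\in X^C.$$

For a set $B$ of trees, we abbreviate $\langle\mathrm{row}(B)\rangle$ by $\langle B\rangle$ and call it the span of $B$. Fix mappings $\varphi_{c,q}$ as in Lemma 3.1, and put $\varphi_q=(\varphi_{c,q})_{c\in C}$ and $L_q=\varphi_q(X)$. Since $\mathrm{row}(t)=\varphi_{\delta(t)}(\lambda(t))$, the $n$ unknown sheets $L_q$ cover all rows.

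**Definition 4.1** A context $c$ is *informative* for $C$ if there are $q_1,q_2\in Q$ and $x_1,x_2\in X$ with $\varphi_{q_1}(x_1)=\varphi_{q_2}(x_2)$ and $\varphi_{c,q_1}(x_1)\ne\varphi_{c,q_2}(x_2)$.

**Lemma 4.2** One can successively add at most $(h+1)n^2$ informative contexts to $C$.

*Proof.* Add a context $c$, and mark the objects that belong to the longer list by primes. The projection $\pi\colon X^{C'}\to X^C$ maps $L'_q$ onto $L_q$. Pulling back chains shows that the height of $L_q$ does not decrease. Also, the closed sets $Z_{q_1,q_2}=\varphi_{q_1}^{-1}(L_{q_2})$ do not grow.

Suppose that $\pi$ is not injective on some $L'_q$. Let $\rho$ be a section of $\varphi_q$ over $X$. Then $\varphi'_q\rho\varphi_q(X)$ is a sheet inside $L'_q$ that $\pi$ maps bijectively onto $L_q$. It is therefore a proper subflat of $L'_q$, and its height is at least that of $L_q$. So the height of $L_q$ increases. This case occurs at most $hn$ times.

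Now suppose that $\pi$ is injective on every $L'_q$, and let $q_1,q_2,x_1,x_2$ witness that $c$ is informative. The vectors $\varphi'_{q_1}(x_1)$ and $\varphi'_{q_2}(x_2)$ are distinct and have the same projection, so the first is not in $L'_{q_2}$. Hence $q_1\ne q_2$, and $Z_{q_1,q_2}$ loses the element $x_1$. Each of these $n(n-1)$ sets can shrink at most $h+1$ times. Finally, $hn+(h+1)n(n-1)\le(h+1)n^2$. □

### 4.3 Forced flats and blocks

The learner works with a guess $k\ge1$ for $n$. Put $\tau=(k+2)^h$.

**Definition 4.3** Let $P$ be a finite set of flats, and let $F$ be a flat that properly contains exactly $w$ members of $P$. Then $P$ *forces* $F$ if $w\ge1$ and every flat $F'\subsetneq F$ contains fewer than $w/k$ members of $P$.

**Lemma 4.4**

1. Let $P$ force $F$, and let $Y_1,\dots,Y_k$ be closed. If each member of $P$ properly contained in $F$ lies in some $Y_l$, then $F$ lies in some $Y_l$.
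2. Consider a sequence of distinct flats, none of which is properly contained in a flat forced by its predecessors. Then a flat of height at most $e$ contains at most $(k+2)^e$ of them.
3. For fixed $h$, the flats forced by $P$ can be listed in polynomial time.

*Proof.* (1) Some $Y_l$ contains at least $w/k$ of the members in question. The flat $F\cap Y_l$ must then equal $F$.

(2) We use induction on $e$. A flat of height $0$ contains no other flat. Let $F$ have height at most $e$, where $e\ge1$. Each proper subflat contains at most $(k+2)^{e-1}$ terms. Once $k(k+2)^{e-1}+1$ terms properly contained in $F$ have appeared, $F$ is forced and remains so, and no further such term can appear. Allowing for $F$ itself, we get at most $k(k+2)^{e-1}+2\le(k+2)^e$ terms.

(3) A forced flat is spanned by the members it properly contains, since otherwise their span would violate Definition 4.3. Likewise, it suffices to check that definition for flats $F'$ spanned by members of $P$. A flat spanned by members of $P$ is spanned by at most $h+1$ of them: add members one at a time, each enlarging the span. So we can enumerate these subsets, retain those that lie in a sheet, and count inclusions. □

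**Definition 4.5** A finite nonempty set $B$ of trees is a *block* if, whenever $k$ closed sets cover $\mathrm{row}(B)$, one of them contains $\mathrm{row}(B)$.

Singletons are blocks. A block remains a block if we add finitely many trees whose rows lie in its span.

**Lemma 4.6** Let $k\ge n$, and let $B$ be a block. There is $q\in Q$ such that $S=\{b\in B\mid\delta(b)=q\}$ is nonempty and $\langle S\rangle=\langle B\rangle\subseteq L_q$.

*Proof.* Partition $B$ according to $\delta$. The spans of the at most $k$ classes cover $\mathrm{row}(B)$, so one of them contains it. That span lies in the corresponding closed set $L_q$. □

Blocks are kept small by a function THIN, whose argument is a finite nonempty set $B$ of trees with all rows in one sheet. It scans $B$ and maintains the set $P'$ of flats $\langle\{b'\}\rangle$ of the trees $b'$ kept so far. It keeps $b$ unless $\langle\{b\}\rangle$ belongs to $P'$ or is properly contained in a flat forced by $P'$.

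**Lemma 4.7** THIN$(B)$ has at most $\tau$ elements and the same span as $B$. If $B$ is a block, then so is THIN$(B)$.

*Proof.* The bound follows from Lemmas 2.2(1) and 4.4(2). By Lemma 4.4(1), any $k$ closed sets that cover the rows of THIN$(B)$ also cover the rows of $B$. This gives the claim about blocks. Taking all $k$ sets equal gives the claim about spans. □

### 4.4 Synthesizing an automaton

The states of a hypothesis are flats in $X^C$. With a state $p$ we store

- a set $B_p$ of trees with span $p$,
- a number $\sigma(p)$, which will bound the sizes of these trees, and
- the mappings $\psi_p$ and $\rho_p$ that (E1) returns for $\mathrm{row}(B_p)$.

Put $\mu_p(t)=\rho_p(\mathrm{row}(t))$. Since $p\subseteq\psi_p(X)$, we have

$$\psi_p(\mu_p(t))=\mathrm{row}(t)\quad\text{whenever }\mathrm{row}(t)\in p.\tag{1}$$

The output mapping of $p$ is the component of $\psi_p$ at $\Box$.

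Let $f\in\Sigma^{(j)}$, and let $D_1,\dots,D_j$ be finite nonempty sets of trees spanning states $p_1,\dots,p_j$. The procedure TEST$(f,D_1,\dots,D_j)$ considers all contexts

$$c'=c[\![f[b_1,\dots,b_{i-1},\Box,b_{i+1},\dots,b_j]]\!]\qquad(c\in C,\ 1\le i\le j,\ b_l\in D_l).$$

For each of them, it uses coefficient queries and (E3) to check whether some $\gamma\in\Gamma$ satisfies

$$U(c'[\![b]\!])=\gamma(\mu_{p_i}(b))\quad\text{for all }b\in D_i.\tag{2}$$

If a check fails, TEST interrupts its caller and *reports* $c'$. Otherwise it *succeeds*.

The *cost* of a tuple $(f,p_1,\dots,p_j)$ is $1+\sigma(p_1)+\dots+\sigma(p_j)$. The following function creates all transitions up to a cost limit $M$, cheapest first.

```
(1)  function SYNTHESIZE(C, M)
(2)    P := ∅                              (no states, no transitions)
(3)    while some tuple over P of cost ≤ M has no transition do
(4)      choose such a tuple (f, p_1, …, p_j) of least cost ℓ
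(5)      TEST(f, B_{p_1}, …, B_{p_j})
(6)      V := f[B_{p_1}, …, B_{p_j}]
(7)      p := an inclusion-maximal element among ⟨V⟩ and
              the flats that contain ⟨V⟩ and are forced by P
(8)      if p ∉ P then
(9)        B_p := THIN(V ∪ ⋃{B_{p'} | p' ∈ P, p' ⊊ p})
(10)       σ(p) := ℓ; compute ψ_p and ρ_p; add p to P
(11)     find ω ∈ Ω_j such that, for all b_i ∈ B_{p_i},
              ω(μ_{p_1}(b_1), …, μ_{p_j}(b_j)) = μ_p(f[b_1, …, b_j])
(12)     add the transition (f, p_1, …, p_j) → p with operation ω
(13)   return the resulting automaton
```

### 4.5 The learning algorithm

Let $H$ be the current hypothesis, with mappings $\delta_H$ and $\lambda_H$, and let $t$ be a counterexample with $|t|\le M$. The procedure EXAMINE$(H,t)$ visits the subtrees $f[s_1,\dots,s_j]$ of $t$ bottom-up. At each of them it computes $p_i=\delta_H(s_i)$ and calls

$$\text{TEST}(f,\,B_{p_1}\cup\{s_1\},\,\dots,\,B_{p_j}\cup\{s_j\}).$$

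For a given guess $k$, the learner executes the following loop.

```
C := (□); M := 0
loop
    H := SYNTHESIZE(C, M)
    t := answer to the equivalence query for H
    if t = ⊥ then return H
    if |t| > M then M := 2|t| else EXAMINE(H, t)
end loop
```

Whenever TEST reports a context, it is appended to $C$ and the next iteration begins. The run is *abandoned* as soon as one of the following happens:

- more than $(h+1)k^2$ contexts have been reported;
- $P$ has more than $k\tau$ elements;
- $\mathrm{row}(V)$ lies in no sheet, or line (11) has no solution;
- EXAMINE ends without a report.

The *learner* performs runs for $k=1,2,\dots$ until one returns an automaton.

For an illustration, consider Example 3.3 at a stage where $C$ contains $f_1[\Box]$, $f_2[\Box]$, and $f_3[\Box]$. The leaves have cost $1$ and are treated first. Initially, each gets a state of its own. When $k+1$ collinear points have such states, the flat that corresponds to their line is forced, and later points on this line no longer get individual states. For $k\ge n$ this is justified, because two of the $k+1$ leaves share a state of $A$. The learner does not need to know which two.

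## 5 Correctness and complexity

We first describe what a successful test implies. Let $D_i$ span the state $p_i$, and write $\mu_i=\mu_{p_i}$. Call a mapping $g\colon D_1\times\dots\times D_j\to X^I$ *regular* if, for every $i$, fixing all arguments except the $i$th yields a mapping $b\mapsto\chi(\mu_i(b))$ with $\chi\in\Gamma^I$. Thus TEST succeeds exactly if $(b_1,\dots,b_j)\mapsto\mathrm{row}(f[b_1,\dots,b_j])$ is regular. By (W2), the mapping $(b_1,\dots,b_j)\mapsto\omega(\mu_1(b_1),\dots,\mu_j(b_j))$ is regular for every operation $\omega$.

**Lemma 5.1** Let $g$ be regular.

1. Let $S_i\subseteq D_i$ be nonempty with $\langle S_i\rangle=\langle D_i\rangle$. Every closed set containing $g(\prod_iS_i)$ contains $g(\prod_iD_i)$. Two regular mappings that agree on $\prod_iS_i$ are equal.
2. If all $D_i$ are blocks and $k$ closed sets cover the image of $g$, then one of them contains it.

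*Proof.* Call a subset of $D_i$ *relatively closed* if it has the form $\{b\in D_i\mid\mathrm{row}(b)\in Y'\}$ with $Y'$ closed. If all arguments of $g$ except the $i$th are fixed, then the preimage of a closed set $Y$ is relatively closed, with $Y'=\rho_{p_i}^{-1}(\chi^{-1}(Y))$.

(1) A relatively closed set containing $S_i$ equals $D_i$. So we can replace $S_i$ by $D_i$ for one $i$ after another. For the second assertion, apply the first to the pair of the two mappings and to the diagonal of $X^I\times X^I$, which is closed.

(2) Let $Y_1,\dots,Y_k$ be the closed sets. We show by induction on $i$ that, for every choice of $b_{i+1},\dots,b_j$, some $Y_l$ contains $g(D_1,\dots,D_i,b_{i+1},\dots,b_j)$. For $i=0$ this is the assumption. For $i>0$, the sets

$$\{b\in D_i\mid g(D_1,\dots,D_{i-1},b,b_{i+1},\dots,b_j)\subseteq Y_l\}\qquad(1\le l\le k)$$

cover $D_i$ by the induction hypothesis. They are intersections of relatively closed sets, hence relatively closed. Since $D_i$ is a block, one of them equals $D_i$. □

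The next lemma is the central step. The trees of a block may reach different states of $A$, and TEST varies only one argument at a time. Nevertheless, a successful test implies that one transition of $A$ explains all combinations of arguments.

**Lemma 5.2** Let $k\ge n$, and let $D_1,\dots,D_j$ be blocks spanning the states $p_1,\dots,p_j$.

1. Every context reported by TEST$(f,D_1,\dots,D_j)$ is informative.
2. If the test succeeds, then $f[D_1,\dots,D_j]$ is a block. Moreover, for every admissible $\rho\colon X^C\to X$ there is $\omega\in\Omega_j$ with
$$\rho(\mathrm{row}(f[b_1,\dots,b_j]))=\omega(\mu_1(b_1),\dots,\mu_j(b_j))\quad\text{for all }b_i\in D_i.$$

*Proof.* By Lemma 4.6, choose $q_i\in Q$ and a nonempty $S_i\subseteq D_i$ that spans $p_i$ and consists of trees with state $q_i$. Put $Z_i=\langle\lambda(S_i)\rangle\subseteq X$, and let $\eta_i$ be a section of $\varphi_{q_i}$ over $Z_i$. The closed set $\{y\mid\varphi_{q_i}\eta_i(y)=y\}$ contains $\mathrm{row}(S_i)$, and hence $p_i$. With $\theta_i=\eta_i\psi_{p_i}\in\Gamma$, equation (1) therefore gives

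$$\theta_i\mu_i(b)=\eta_i(\mathrm{row}(b))\quad\text{and}\quad\varphi_{q_i}(\theta_i\mu_i(b))=\mathrm{row}(b)\qquad(b\in D_i).\tag{3}$$

(1) Suppose that $c'$ is not informative. Since $\mathrm{row}(b)=\varphi_{\delta(b)}(\lambda(b))$, equation (3) implies $U(c'[\![b]\!])=\varphi_{c',q_i}\theta_i(\mu_i(b))$ for all $b\in D_i$. So (2) has a solution, and $c'$ is not reported.

(2) The first assertion is Lemma 5.1(2). For the second, let $q=\delta(f,q_1,\dots,q_j)$ and $\omega^*=\lambda(f,q_1,\dots,q_j)$. Fix $c\in C$ and put $R=\varphi_{c,q}\,\omega^*\in\Omega_j$. Then

$$U(c[\![f[b_1,\dots,b_j]]\!])=R(\lambda(b_1),\dots,\lambda(b_j))\qquad(b_i\in S_i).\tag{4}$$

Let $\varepsilon_i=\eta_i\varphi_{q_i}\in\Gamma$. By (W3), $\varepsilon_i(Z_i)\subseteq Z_i$, and $\varphi_{q_i}\varepsilon_i=\varphi_{q_i}$ on $Z_i$. We claim that

$$R(x_1,\dots,\varepsilon_ix_i,\dots,x_j)=R(x_1,\dots,x_j)\quad\text{on }Z_1\times\dots\times Z_j.\tag{5}$$

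First fix $x_l=\lambda(b_l)$ with $b_l\in S_l$ for all $l\ne i$. By (2) and (4), there is $\gamma\in\Gamma$ such that

$$R(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_j)=\gamma\rho_{p_i}\varphi_{q_i}(x)$$

for all $x\in\lambda(S_i)$. As functions of $x$, both sides belong to $\Gamma$, so they agree on $Z_i$. There, the right-hand side does not change when $x$ is replaced by $\varepsilon_ix\in Z_i$. Thus (5) holds on $\prod_l\lambda(S_l)$. Both sides of (5) are operations, so by (W2) the equality extends from $\lambda(S_l)$ to $Z_l$ in one argument after another. This proves the claim.

Apply (5) for $i=1,\dots,j$ in turn. For $b\in S_i$ we have $\varepsilon_i\lambda(b)=\theta_i\mu_i(b)$ by (3). Hence (4) becomes

$$U(c[\![f[b_1,\dots,b_j]]\!])=R(\theta_1\mu_1(b_1),\dots,\theta_j\mu_j(b_j))\qquad(b_i\in S_i).$$

Both sides are regular on $\prod_iD_i$, so they agree there by Lemma 5.1(1). As $c$ was arbitrary,

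$$\mathrm{row}(f[b_1,\dots,b_j])=\varphi_q\,\omega^*(\theta_1\mu_1(b_1),\dots,\theta_j\mu_j(b_j))\qquad(b_i\in D_i).$$

Finally, $\rho\varphi_q\in\Gamma$. By (W1), $\omega(x_1,\dots,x_j)=\rho\varphi_q\,\omega^*(\theta_1x_1,\dots,\theta_jx_j)$ is the required operation. □

**Lemma 5.3**

1. During SYNTHESIZE, each $B_p$ spans $p$ and consists of at most $\tau$ trees, all of size at most $\sigma(p)\le M$. If an automaton $H$ is returned, then $\delta_H(s)$ is defined whenever $|s|\le M$.
2. If $k\ge n$, then each $B_p$ is a block, $\mathrm{row}(V)$ always lies in a sheet, line (11) always has a solution, and $|P|\le n\tau$.
3. EXAMINE always reports a context. If $k\ge n$, this context is informative.

*Proof.* (1) The argument of THIN in line (9) has its rows in $p$. It spans $p$, because either $p=\langle V\rangle$, or $p$ is forced and hence spanned by the states it properly contains. Lemma 4.7 gives the claims about the span and cardinality of $B_p$.

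The costs chosen in line (4) never decrease, since every tuple involving a newly created state costs more than the current $\ell$. By induction, all trees in line (9) have size at most $\ell$. Furthermore, every transition $(f,p_1,\dots,p_j)\to p$ satisfies $\sigma(p)\le1+\sum_i\sigma(p_i)$. Induction on $s$ now shows that, for $|s|\le M$, the state $\delta_H(s)$ is defined and $\sigma(\delta_H(s))\le|s|$.

(2) We use induction over the iterations. If line (5) succeeds, then by Lemma 5.2(2) the set $V$ is a block and line (11) has a solution. By Lemma 4.6, $\mathrm{row}(V)$ lies in a sheet.

If $p=\langle V\rangle$, then the argument of THIN extends the block $V$ by trees with rows in its span, so it is a block. Suppose instead that $p$ is forced, and cover the rows of this argument by $k$ closed sets. Each state $p'\subsetneq p$ lies in one of them, because $B_{p'}$ is a block. By Lemma 4.4(1), so does $p$. Again the argument is a block. By Lemma 4.7, $B_p$ is a block.

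By the maximality in line (7), the states in their order of creation satisfy the assumption of Lemma 4.4(2). Hence each $L_q$ contains at most $\tau$ states. By Lemma 4.6, every state lies in some $L_q$.

(3) Call a subtree $s$ of $t$ *correct* if $\mathrm{row}(s)\in p$ and $\lambda_H(s)=\mu_p(s)$, where $p=\delta_H(s)$. By equation (1), a correct tree satisfies $\underline H(s)=U(s)$. So $t$ is not correct.

Let $s=f[s_1,\dots,s_j]$ have correct direct subtrees, and put $p_i=\delta_H(s_i)$. Then $D_i=B_{p_i}\cup\{s_i\}$ spans $p_i$, and it is a block if $k\ge n$. Suppose that the test at $s$ succeeds. Let $p$ and $\omega$ be the target state and the operation of the transition of $H$ at $(f,p_1,\dots,p_j)$. By lines (7) and (11), the statements

$$\mathrm{row}(f[b_1,\dots,b_j])\in p,\qquad\mu_p(f[b_1,\dots,b_j])=\omega(\mu_{p_1}(b_1),\dots,\mu_{p_j}(b_j))$$

hold on $\prod_iB_{p_i}$. By Lemma 5.1(1) they hold on $\prod_iD_i$, and in particular at $(s_1,\dots,s_j)$. Thus $s$ is correct.

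It follows that some test fails, and that the first failure occurs at a tree whose direct subtrees are correct. For $k\ge n$, Lemma 5.2(1) applies to that test. □

**Theorem 5.4** Fix an effective weight system of finite dimension $h$ and a bound $r$ on the ranks. Let $U$ be recognized by a total $\Omega$-wta with $n$ states. Then the learner returns an $\Omega$-wta that recognizes $U$, and the following bounds hold.

1. The result and all hypotheses have at most $n(n+2)^h$ states.
2. The learner asks $O(hn^3+n\log(2m))$ equivalence queries, and its coefficient queries concern trees of size $O(hrn^2m)$.
3. The running time is polynomial in $n$, $|\Sigma|$, $m$, and the length of the longest coefficient received.

*Proof.* An automaton is returned only after the teacher has approved it. In the run with $k=n$, all reported contexts are informative by Lemmas 5.2 and 5.3. By Lemmas 4.2 and 5.3, this run is not abandoned. Hence only guesses $k\le n$ occur, and the limit $k\tau$ on $|P|$ gives (1).

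Consider any run. Each iteration except the last reports a context or at least doubles $M$, and always $M\le2m$. So there are $O(hk^2+\log(2m))$ iterations. A reported context exceeds an earlier one by at most $rM+1$ nodes, by Lemma 5.3(1). This gives (2).

A call of SYNTHESIZE treats at most $|\Sigma|(k\tau)^r$ tuples, and EXAMINE treats at most $m$ subtrees. A test considers at most $r|C|(\tau+1)^{r-1}$ contexts, each on at most $\tau+1$ trees. The argument of THIN has at most $\tau^r+k\tau^2$ elements. Forced flats are computed for families of at most $k\tau$ flats, which takes polynomial time by Lemma 4.4(3).

It remains to bound the lengths of the values computed. Each $\psi_p$ and $\rho_p$ is obtained by one call of (E1) on answers of the teacher. All inputs to (E2) and (E3) are such answers, or images of rows under a section obtained in this way. The learner never evaluates $\lambda_H$. Thus all values have polynomial length, which proves (3). □

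For ordinary wta, the bound on the ranks can be removed. Regard all symbols of $\Sigma$ as leaves, add a binary symbol $@$, and define

$$\mathrm{enc}(f[t_1,\dots,t_j])=@[\cdots@[@[f,\mathrm{enc}(t_1)],\mathrm{enc}(t_2)]\cdots,\mathrm{enc}(t_j)].$$

An automaton $H$ over this alphabet *represents* the series $t\mapsto\underline H(\mathrm{enc}(t))$.

**Corollary 5.5** Fix a multilinear system over $\mathbb Q$ or a finite field, or the two-sided system of a torsion-free hyperbolic group.

1. For fixed $r$, its automata are learnable with a number of bit operations polynomial in $|\Sigma|$, $m$, and the bit size of the target.
2. Ordinary wta over the group, or over a fixed associative algebra with unit on the vector space, are learnable within such a bound for unbounded rank, if hypotheses represent series through $\mathrm{enc}$.

With unit cost for arithmetic, (G1), and (G2), both statements hold for all fields and all groups of finite centralizer dimension.

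*Proof.* In these systems, the length of $U(t)$ is polynomial in $|t|$ and the size of the target. So (1) follows from Theorem 5.4 and Section 3.

For (2), let an ordinary wta with state set $Q$ and $|\delta|$ transitions be given. Add a non-final state for each proper prefix $(f,q_1,\dots,q_i)$, $0\le i<j$, of a tuple $(f,q_1,\dots,q_j)$ on which $\delta$ is defined. A leaf $f$ of positive original rank gets state $(f)$ and value $1$. A node $@$ extends the prefix by the state of its right child and multiplies the two values. When the tuple is complete, it enters the target state of the transition and also multiplies by the transition weight from the left. Transitions of rank $0$ are unchanged.

With a sink, this automaton has at most $|Q|+r|\delta|+1$ states. It maps $\mathrm{enc}(t)$ to $U(t)$ and all other trees to $0$. Run the learner for this series. Coefficient queries are answered by decoding, counterexamples are encoded, and we stop as soon as the teacher approves the represented series. □

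**Corollary 5.6** For the two-sided system of a commutative group, deleting the state that consists of the zero row, if present, turns the learner's result into a state-minimal ordinary wta for $U$. If $U$ has an all-accepting wta, then this automaton is all accepting.

*Proof.* The only closed subsets of $X$ are $\{0\}$ and $X$. So the only flats inside a sheet are the sheet itself and the flat consisting of the zero row. Every other state $p$ thus contains a nonzero row of a tree $b\in B_p$ and equals $L_{\delta(b)}$. Taking for $A$ a state-minimal automaton with an added sink shows that the number of these states is minimal.

Use the procedures of Lemma 3.4. Transitions into the zero state then carry the zero operation, so deleting that state does not change the series. By commutativity, all operations are ordinary. Since $\Box$ is the first context, each output mapping is the identity or $0$. If $U$ has an all-accepting wta, then every nonzero row is nonzero at $\Box$, and all remaining states are final. □

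## 6 Limits of polynomial-time learning

Theorem 5.4 differs from the commutative case in the type of the hypotheses, in their size, and in the dependence on $h$. We treat these points in turn.

**Theorem 6.1** Unless P = NP, ordinary wta of rank at most $4$ over the free group on $a,b$ cannot be learned in polynomial bit complexity by a deterministic learner whose hypotheses and result are ordinary wta.

*Proof.* Take an instance of the NP-complete problem positive 1-in-3-SAT. For each variable $x$, require that $x$ commute with $a$ and with $bx^{-1}ab^{-1}$. The first condition means $x=a^i$, and the second then means $i\in\{0,1\}$. For each clause $\{x,y,z\}$, require $xyz=a$. These equations are solvable exactly if the instance is satisfiable. Using additional variables for constants, inverses, and partial products, bring each equation $e$ into the form $yy'y''=g_e$ with a constant $g_e$. If there is a solution, there is one in words of bounded length.

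Use a leaf $o$, unary symbols $a,b$, a leaf for each variable, and a symbol $f_e$ of rank $4$ for each equation. For $u\in\{a,b\}^*$, let $t_u$ be the tree that spells $u$ from the root down to $o$. Put

$$U(t_u)=u,\qquad U(f_e[t_u,y,y',y''])=ug_e,$$

where $y,y',y''$ are the variables of $e$. All other coefficients are $0$. Coefficient queries are easy to answer. A solution, used as the weights of the variable leaves, gives an ordinary wta for $U$ of polynomial size.

Given a hypothesis or result $H$ with $N$ states, let $l$ be least with $2^l>N$. Compare $\underline H$ with $U$ on the displayed trees with $|u|=l+1$, and return any difference as a counterexample. These counterexamples have size $O(\log(N+2))$. On a satisfiable instance, $N$ is therefore bounded by a polynomial in the instance size and $\log N$ for the largest hypothesis so far, and hence by a polynomial in the instance size. So within polynomial time the learner produces an $H$ that passes the comparison.

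We show that any such $H$ yields a solution. Let $\pi=\lambda_H(y)\lambda_H(y')\lambda_H(y'')$ for the equation $e$. If two tested trees $t_u,t_{u'}$ reach the same state, then $wu\pi=ug_e$ and $wu'\pi=u'g_e$ for one transition weight $w$. Hence $\pi g_e^{-1}$ commutes with $u^{-1}u'$.

By the choice of $l$, there is such a pair of distinct words ending in $a$, and another ending in $b$. The reduced words $u^{-1}u'$ for these pairs have the forms $a^{-1}\cdots a$ and $b^{-1}\cdots b$, so they do not commute. In a free group, only $1$ commutes with two noncommuting elements. Thus $\pi=g_e$ for all $e$. Running the simulation with a polynomial time limit therefore decides satisfiability. □

Minimization is hard as soon as commutativity fails, even if the series is completely known.

**Theorem 6.2** Let $G$ be any noncommutative group. Given a series with finitely many nonzero coefficients as a list, it is NP-hard to compute the least number of states of a two-sided wta recognizing it.

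*Proof.* Minimum vertex cover is NP-hard for graphs without isolated vertices that are given with a proper $3$-colouring. Indeed, subdividing every edge twice provides such a colouring and increases the optimum by the number of edges [Pol74].

Let $(V,E)$ be such a graph, and let $a,b\in G$ not commute. Assign to each vertex $v$ an element $x_v\in\{a,b,ab\}$ according to its colour. Adjacent vertices receive noncommuting elements. Use leaves $v_0,v_1$ for each vertex and a binary symbol $f_e$ for each arbitrarily oriented edge $e=(u,v)$. Put

$$U(f_e[u_i,v_l])=x_v^{\,l}x_u^{\,i}\qquad(i,l\in\{0,1\}),$$

and let all other coefficients be $0$.

In an automaton for $U$, all leaves have nonzero values and reach states with output mapping $0$. Leaves of different vertices reach different states, since they have nonzero coefficients in different contexts. At least one further state is needed for the roots. Call $v$ *split* if $v_0$ and $v_1$ reach different states. If neither end of $e=(u,v)$ were split, then

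$$U(f_e[u_1,v_l])\,U(f_e[u_0,v_l])^{-1}=x_v^{\,l}x_ux_v^{-l}$$

would be independent of $l$, which is false. So the split vertices form a vertex cover.

Conversely, split the vertices of a given cover, give $v_i$ the value $x_v^{\,i}$, and add one final state. At $f_e[u_i,v_l]$ use the operation $(y,y')\mapsto x_u^{-i}yy'x_u^{\,i}$ if $u$ is split, and $(y,y')\mapsto x_v^{\,l}yy'x_v^{-l}$ otherwise. This automaton recognizes $U$. Hence the least number of states is $|V|+1$ plus the size of a minimum vertex cover. □

Finally, consider the direct powers $S_3^N$ of the symmetric group on three points, whose two-sided systems have dimension $2N+1$. We use graph products, as in the hardness proofs for proper learning in [ABF+08], and two known facts about the chromatic number $\chi$ of a graph $(V,E)$.

- For every $\epsilon>0$, approximating $\chi$ within $|V|^{1-\epsilon}$ is NP-hard [Zuc07].
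- There are nonnegative vertex weights with sum at least $\chi/(1+\ln|V|)$ such that every independent set has weight at most $1$ ([Lov75], with linear programming duality).

**Theorem 6.3** Unless P = NP, no deterministic learner with two-sided hypotheses learns the two-sided wta over $S_3^N$ in time polynomial in $N$, $n$, $|\Sigma|$, and $m$, even for $r=1$.

*Proof.* Suppose that such a learner runs in time $O((Nn|\Sigma|m)^c)$ for an integer $c\ge1$, and put $e=8c$. Given a graph $(V,E)$, let $N=e|V|$, and index the coordinates by $\{1,\dots,e\}\times V$. Choose noncommuting $a,b\in S_3$. Use a leaf and the unary symbols $V\cup\{z\}$.

For $w=v_1\cdots v_e\in V^e$, let $t_w$ spell $w$ from the leaf upwards. Coordinate $(i,u)$ of $U(t_w)$ is $a$ if $v_i$ is equal or adjacent to $u$, and $1$ otherwise. The coefficient $U(z[t_w])$ is the same, except that each coordinate $(i,v_i)$ is $bab^{-1}$. All other coefficients are $0$.

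An automaton with $O(\chi^e)$ states recognizes $U$. It remembers the colours of $v_1,\dots,v_e$ in an optimal colouring. On reading $z$, it conjugates coordinate $(i,u)$ by $b$ exactly if $u$ has the colour of $v_i$.

Simulate the learner, drawing counterexamples from the $2|V|^e$ trees above, until it produces an automaton $H$ that is correct on all of them. This takes polynomial time, and $H$ has $s=O((|V|^2\chi^e)^c)$ states.

Suppose that $t_w$ and $t_{w'}$ reach the same state of $H$, and that their $i$th letters $u$ and $u'$ are adjacent. Then their coefficients agree at $(i,u)$ before $z$ is applied and differ there afterwards. This is impossible, since both pairs of coefficients are related by the same mapping $x\mapsto gxg'$. So, among the words reaching one state, the letters in each position form an independent set.

Give each word the product of the weights of its letters from the second fact. The words reaching one state have total weight at most $1$, so $s\ge(\chi/(1+\ln|V|))^e$. For large $|V|$, the number $\alpha=(1+\ln|V|)s^{1/e}$ therefore satisfies $\chi\le\alpha\le|V|^{1/2}\chi^c$. Distinguishing whether $\chi\ge|V|^{1/(2c)}$, we see that $\min(\alpha,|V|)$ approximates $\chi$ within $|V|^{1-1/(2c)}$. By the first fact, P = NP. □
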